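\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\epsilon}{\varepsilon}

\title{Overshooting makes the Sinkhorn--Newton method polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global convergence of the Sinkhorn--Newton method for entropic optimal transport when nothing but the step length may be changed. We show that a line search which slightly overshoots gives an iteration count that is linear in the dimension and in the inverse regularization strength, up to logarithms, for arbitrary costs and histograms. For Lipschitz costs the count is mesh-independent up to logarithms. No step length rule with polynomially bounded iterates can improve the dependence on the dimension beyond logarithms, and exact line search can need superpolynomially many steps. The same rule gives polynomial bounds for the unregularized Newton method in logistic and Poisson regression.
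\end{abstract}

\section{Introduction}

Entropic optimal transport is usually solved by the Sinkhorn--Knopp iteration \cite{Cuturi,SK}, which slows down when the regularization strength $\epsilon$ is small. Brauer, Clason, Lorenz and Wirth \cite{BCLW} proposed to use Newton's method on the logarithms of the scaling factors instead. In their experiments it converges from a cold start, in a number of steps that hardly depends on the mesh. Their theorem, however, is local, and its constant is exponential in $1/\epsilon$.

Later work has obtained polynomial global bounds by changing the Newton direction. Cohen et al.\ \cite{CMTV} and Allen-Zhu et al.\ \cite{AZLOW} minimize the quadratic model over a box. For the wider class of quasi-self-concordant functions of Bach \cite{Bach}, one can use a trust region \cite{KSJ}, a decreasing ridge penalty \cite{MBR} or a shift of the Hessian \cite{Doikov}. For the unchanged direction, the global bounds known to us involve the extreme curvatures on a sublevel set \cite{KSJ,ST} and are exponential in its diameter, which here is of order $1/\epsilon$. Such a factor also appears in a recent analysis for barycenters \cite[Prop.~5.4]{Pan}. This leaves open whether the step length alone can make the method polynomial.

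\subsection{Our contribution}

We show that it can. The rule is an Armijo test with a small additive slack, together with the requirement that a shortened step makes a linearization error at least comparable to that slack. When little progress is available, this forces the step past the minimum on the search line.

For an $n\times m$ problem with cost $C$ and histograms $a,b$, accuracy $\eta$ is reached after
\[
 O\bigl(NR\log(nmR/\eta)\bigr)\ \text{ Newton steps},\qquad
 R:=1+\frac{\|C\|_\infty}{\epsilon}+\log\frac1{\min_{ij}a_ib_j}.
\]
Here $N\le n+m$ counts the rows and columns of $C$ that can be told apart at resolution $\epsilon$ (Theorem~\ref{thm:main}). To our knowledge, this is the first subexponential global bound for the unchanged direction. For Lipschitz costs on a cube, $N$ is bounded independently of the mesh. The argument extends to logistic and Poisson regression (Theorem~\ref{thm:glm}).

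Two examples complement the bound. Exact line search can take $n^{(1-o(1))\log_2n}$ steps on instances with $R=O(n^3)$, so overshooting is superpolynomially faster in the worst case (Theorem~\ref{thm:exact}). Moreover, every choice of step lengths that keeps the iterates polynomially bounded can be forced to take $\Omega(n/\log n)$ steps with $R=O(\log n)$ (Theorem~\ref{thm:lower}). In that regime our rule is optimal up to logarithms. These are statements about Newton's method, and asymptotically faster algorithms for the transport problem exist \cite{CKLPPS,CMTV}.

Nonmonotone line searches go back to Grippo, Lampariello and Lucidi \cite{GLL}, and Li and Fukushima \cite{LF} use an additive slack. In those works an increase of the merit function is permitted but never required. The idea that reweighting the edges which obstruct a step can be paid for by a second potential is borrowed from width reduction for electrical flows \cite{CKMST}. Our potential counts weighted forests, and its version for regression resembles the volumetric barrier of Vaidya \cite{Vaidya}.

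Section~\ref{sec:method} describes the method and states the convergence theorems. The examples are in Section~\ref{sec:examples}, the convergence proofs in Section~\ref{sec:proof}, and open questions in Section~\ref{sec:conclusion}.

\subsection{Notation}

We write $\one$ for a vector or matrix of ones, $\odot$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product of vectors or matrices. Scalar functions and inequalities apply entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry. We set $(\varphi\oplus\psi)_{ij}:=\varphi_i+\psi_j$ and
\[
 V:=\{\varphi\oplus\psi:\varphi\in\R^n,\ \psi\in\R^m\}.
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\section{Sinkhorn--Newton method with overshoot}\label{sec:method}

We first recall the problem and the Newton direction. We then give the step length rule and its convergence rate, and finally turn to regression.

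\subsection{Problem setting}

Let $n,m\ge2$, let $a\in\R^n$ and $b\in\R^m$ be positive probability vectors, and let $\epsilon>0$. We seek the minimizer $P^*$ of
\[
 \langle C,P\rangle+\epsilon\langle P,\log P-\one\rangle
 \quad\text{subject to}\quad P\one=a,\quad P^\top\one=b.
\]
We assume that $C\ge0$ has a zero in every row and every column. This holds in the experiments of \cite{BCLW}. In general it is achieved by subtracting row minima and then column minima, which does not change $P^*$.

With $K:=\exp(-C/\epsilon)$, we call the matrices $K\odot\e^v$, $v\in V$, \emph{scalings}. The plan $P^*$ is the unique scaling with marginals $a$ and $b$. The suboptimality of a scaling $P$ in the dual problem, divided by $\epsilon$, is
\[
 \Phi(P):=\langle P^*,\e^z-\one-z\rangle,\qquad z:=\log(P/P^*)\in V.
\]
Since $\e^z-1-z\ge(\e^{z/2}-1)^2$, we have $\|P-P^*\|_1\le2\sqrt{\Phi(P)}+\Phi(P)$. Thus $\Phi$ also controls the violation of the constraints.

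\subsection{Algorithm}

The Newton direction at a scaling $P$ is the unique $\delta\in V$ for which $P\odot(\one+\delta)$ has marginals $a$ and $b$. In the notation of \cite{BCLW}, it is $\delta=-(\delta f\oplus\delta g)/\epsilon$. Equivalently,
\begin{equation}\label{eq:newton}
 \langle P\odot\delta,v\rangle=\langle P^*-P,v\rangle\qquad\text{for all }v\in V.
\end{equation}
Define the Newton decrement $\lambda$ and the linearization error $D$ by
\[
 \lambda^2:=\langle P,\delta^2\rangle,\qquad
 D(t):=\langle P,\e^{t\delta}-\one-t\delta\rangle .
\]
A step of length $t$ leads to $P^+:=P\odot\e^{t\delta}$, and \eqref{eq:newton} gives
\begin{equation}\label{eq:change}
 \Phi(P^+)=\Phi(P)-t\lambda^2+D(t).
\end{equation}
Given a slack $\zeta>0$, we call $t\in(0,1]$ \emph{admissible} if
\begin{equation}\label{eq:rule}
 D(t)\le\tfrac34t\lambda^2+\zeta,\qquad\text{and}\qquad
 D(t)\ge\tfrac12\zeta\ \text{ unless }t=1 .
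\end{equation}
The first condition is the relaxed Armijo test. The second makes $\Phi$ increase in every shortened step with $t\lambda^2<\zeta/2$. If $t=1$ is not admissible, then the first condition holds with equality at a unique $\bar t\in(0,1)$, and $\bar t$ is admissible.

\begin{algorithm}[ht]
\caption{Sinkhorn--Newton method with overshoot}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $a$, $b$, $C$, $\epsilon$ and a parameter $B$
\STATE \textbf{Initialize:} $P^0=K$, $\Lambda_{-1}=nm$
\FOR{$k=0,1,2,\dots$}
\STATE Compute the direction $\delta^k$ and decrement $\lambda_k$ at $P^k$; stop if $\lambda_k=0$.
\STATE Set $\Lambda_k=\min\{\Lambda_{k-1},\lambda_k^2\}$ and $\zeta_k=\Lambda_k/B$.
\STATE Take $t_k=1$ if this is admissible for $\zeta_k$, and any admissible $t_k$ otherwise.
\STATE Set $P^{k+1}=P^k\odot\exp(t_k\delta^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} ties the slack to the smallest decrement seen so far. Note that $\e^{t\delta}\ge\one+t\delta$ implies
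\begin{equation}\label{eq:marginal}
 P^+\one-a\ge(1-t)(P\one-a),
\end{equation}
and likewise for columns. As $K$ has an entry $1$ in every row and column, all iterates satisfy $P^k\one\ge a$ and $(P^k)^\top\one\ge b$.

\subsection{Convergence and numerical aspects}

Partition the rows into classes such that $|C_{ij}-C_{i'j}|\le\epsilon$ for all $j$ whenever $i$ and $i'$ share a class. Partition the columns in the same way, and let $N$ be the total number of classes. Singletons always give $N=n+m$. The algorithm does not use the partition.

\begin{theorem}\label{thm:main}
If $B\ge10^6N$, then the iterates of Algorithm~\ref{alg} satisfy
\[
 \Phi(P^k)\le nmR\,\Bigl(1-\frac1{2BR}\Bigr)^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The proof is given in Section~\ref{sec:proof}. We have not optimized the constant $10^6$.

\begin{corollary}
Let $C$ be obtained by evaluating a fixed Lipschitz function on $[0,1]^d\times[0,1]^d$ at arbitrary source and target points and normalizing as above. Let $\epsilon\le1$ and $\min_{ij}a_ib_j\ge(nm)^{-O(1)}$. For a suitable $B=O(\epsilon^{-d})$, we have $\Phi(P^k)\le\eta\le1$ after
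\[
 O\Bigl(\epsilon^{-d}\bigl(\epsilon^{-1}+\log nm\bigr)\log\frac{nm}{\epsilon\eta}\Bigr)
\]
steps, with constants depending on $d$ and the Lipschitz constant.
\end{corollary}
\begin{proof}
The normalization at most doubles the Lipschitz constant in each variable and gives $\|C\|_\infty=O(1)$. Cubes whose side is a small multiple of $\epsilon$ define the classes.
\end{proof}

Since $\e^s-1-s\le(\e-2)s^2$ for $s\le1$, the full step is accepted whenever $\max\delta\le1$. By Theorem~\ref{thm:main}, this is eventually always the case. The method then coincides with that of \cite{BCLW} and converges quadratically.

\begin{remark}
The line search needs $O(\log R)$ evaluations of $D$, each costing one product with $K$. Suppose that $t=1$ is rejected. The bound just used gives $\bar t\max\delta\ge1$. The entries before and after an admissible step lie between $\e^{-O(R)}$ and $\e^{O(R)}$ by \eqref{eq:entries} below, so $\bar t\max\delta=O(R)$. Finally, $tD'(t)\le(2+t\max\delta)D(t)$ shows that every $t\in[(1-c/R)\bar t,\bar t]$ is admissible, for an absolute $c>0$. Doubling from $1/\max\delta$ and then bisecting finds such a $t$.
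\end{remark}

\begin{remark}
For singleton classes, the proof uses only $\delta\in V$, the identity \eqref{eq:change} and the estimate $\Phi\le R\lambda^2$. Conjugate gradient iterates started at zero have the first two properties. Hence, if $B\ge10^6(n+m)$, any such iterate that attains half of the exact value of $\lambda^2$ may serve as the direction, at the price of doubling $R$.
\end{remark}

\subsection{Relation to Newton's method for regression}

Matrix scaling is a special Poisson regression, and the rule applies more generally. Let
\[
 f(x)=\sum_{i=1}^m\ell_i(\langle u_i,x\rangle),\qquad x\in\R^d,\quad\|u_i\|_2\le1,
\]
with $\ell_i\in C^3(\R)$ and $|\ell_i'''|\le\ell_i''$. Write $D_i(v,u):=\ell_i(v)-\ell_i(u)-\ell_i'(u)(v-u)$, and suppose that for some $\bar\Lambda>0$,
\begin{equation}\label{eq:loss}
 D_i(v,u)\le\bar\Lambda\quad\Longrightarrow\quad
 D_i(v,u)\le2\bigl(\ell_i''(u)+\ell_i''(v)\bigr)(v-u)^2 .
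\end{equation}
The conclusion of \eqref{eq:loss} holds whenever $\ell_i''$ is monotone between $u$ and $v$. So any $\bar\Lambda$ works for the Poisson loss $\e^u-y_iu$.

For the logistic loss $\log(1+\e^u)-y_iu$ we can take $\bar\Lambda=1$. If $\min\{|u|,|v|\}\le2$, the conclusion follows from $\ell_i''\le\frac14$ and $\ell_i''(\pm2)>\frac1{10}$. If $u$ and $v$ lie on opposite sides of $[-2,2]$, then $D_i(v,u)\ge2\tanh1>1$. In the remaining case $\ell_i''$ is monotone between them.

We run Algorithm~\ref{alg} from any $x^0$ with $\Lambda_{-1}=\bar\Lambda$ and the updates $x^+=x+tp$, where
\[
 p=-\nabla^2f(x)^{-1}\nabla f(x),\quad
 \lambda^2=-\langle\nabla f(x),p\rangle,\quad
 D(t)=f(x+tp)-f(x)+t\lambda^2 .
\]

\begin{theorem}\label{thm:glm}
Let $\{f\le f(x^0)+\bar\Lambda\}$ have Euclidean diameter at most $\Delta$, where $\Delta\ge1$, and put $\rho:=\max\{\Delta,(f(x^0)-\min f)/\bar\Lambda\}$. If $B\ge10^6d(\Delta^2+\log m)$, then
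\[
 f(x^k)-\min f\le2\rho\bar\Lambda\,\Bigl(1-\frac1{2B\rho}\Bigr)^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

For logistic regression with $y_i\in\{0,1\}$ and $x^0=0$, we have $\rho\le\max\{\Delta,m\}$. For Poisson regression, any $\bar\Lambda\ge f(x^0)-\min f$ gives $\rho=\Delta$. In both cases the rate is polynomial in $\Delta$, whereas the stability constant that governs the rate in \cite{KSJ} is exponential in $\Delta$.

\section{Worst-case examples}\label{sec:examples}

Both examples use the exact Newton direction and start from $P^0=K$. We specify $K$, which determines $C=-\epsilon\log K$ for any $\epsilon$.

\subsection{Comparison with exact line search}

\begin{theorem}\label{thm:exact}
For every sufficiently large integer $L$ there is an instance with $n=m=2^{L+1}L+1$ and $R=O(n^3)$ such that, if each $t_k$ minimizes $\Phi$ along the Newton direction, then
\[
 \|P^k\one-a\|_\infty\ge\tfrac12\qquad\text{for all }k\le2^{L^2}=n^{(1-o(1))\log_2n}.
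\]
\end{theorem}

\begin{proof}
We make the iteration simulate a counter. Put $p=2^L$. We write $X\lesssim Y$ or $X=O^*(Y)$ if $|X|\le p^cY$ with an absolute constant $c$, and $X\asymp Y$ if this holds in both directions.

\emph{The instance.} For $0\le j\le L$ let
\[
 A_j=4p^2(2^{j+1}-1),\quad q_0=1,\quad q_{j+1}=q_j\e^{-A_j},\quad
 \ell_j=2(L-j)+1,\quad U=A_L .
\]
Each level $j=1,\dots,L$ has coordinates $\xi_{ji},y_{ji}$ for $i=1,\dots,p$. We assign heights $h$ and depths $d$ by
\begin{align*}
 h(\xi_{ji})&=\ell_jU, & d(\xi_{ji})&=A_j-4pi+2p,\\
 h(y_{ji})&=(\ell_j+1)U, & d(y_{ji})&=A_j-4pi .
\end{align*}
The depths of level $j$ lie in $[2A_{j-1},A_j-2p]$ and are at least $2p$ apart. Let $F$ be the sum, over all pairs $(\xi,y)=(\xi_{ji},y_{ji})$, of
\begin{multline*}
 q_j\Bigl[\frac{\xi}{\ell_j}+y
 +\underbrace{\frac{\e^{-\xi}}{\ell_j}+\e^{\xi-y}}_{\text{floors of }\xi,\ y}
 +\underbrace{\frac{\e^{\xi-h(\xi)-d(\xi)}}{\ell_j}+\e^{y-h(y)-d(y)}}_{\text{ceilings of }\xi,\ y}\\
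 +\underbrace{\frac12\sum_{i'=1}^p\e^{y+y_{j-1,i'}-\xi_{j-1,i'}-(\ell_j+3)U}}_{\text{hooks, absent for }j=1}\Bigr].
\end{multline*}
Take $n=2pL+1$ nodes $w$, whose potentials $\alpha_w$ are $0$, $(-1)^jy_{ji}$ and $(-1)^j(y_{ji}-\xi_{ji})$. Each exponential term of $F$ equals $\kappa_{ww'}\e^{\alpha_w-\alpha_{w'}}$ for its own ordered pair $w\ne w'$. The linear part equals $-\langle\beta,\alpha\rangle$ with $\sum_w\beta_w=0$ and $\beta_w\lesssim q_1$.

Set $\kappa_{ww}=1$, and $\kappa_{ww'}=q_{L+1}\e^{-5LU}$ for all unused pairs. Let $b=\one/n$ and $a=b+\beta$. The scalings of $\kappa$ are
\[
 P_{ww'}=\kappa_{ww'}\e^{\alpha_w-\alpha_{w'}+\omega_{w'}},\qquad\text{and}\qquad
 \Phi=\langle P,\one\rangle-\langle\beta,\alpha\rangle-\langle b,\omega\rangle+\text{const}.
\]
We work in the coordinates $(\xi,y,\omega)$ and assign $\omega$ to level $0$. From now on, floors, ceilings and hooks include their factor $\e^{\omega_{w'}}$.

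\emph{The counter.} In a \emph{state}, each coordinate $x$ is either \emph{down} ($x=0$) or \emph{up} ($x=h(x)$), and $\omega$ is always down. Initially exactly the coordinates of level $1$ are up. We let $K$ be the matrix $P$ of this state. Then $K\le1$, its diagonal entries are $1$, and $R=O(LU)=O(n^3)$.

In a \emph{move}, the up coordinate $x_*$ of largest depth goes down. If $x_*=y_{ji}$ with $j<L$, all coordinates of level $j+1$ go up at the same time. The counter stops after $T=2(p+\dots+p^L)\ge2^{L^2}$ moves. In the states that occur, $\xi_{ji}$ is down whenever $y_{ji}$ is down. Moreover, $\xi_{ji}$ is down while $y_{ji}$ is up precisely when $x_*=y_{ji}$.

At points within distance $1$ of such a state in the maximum norm, the terms of level $j$ therefore have the following sizes:
\begin{itemize}
\item the floor of a down coordinate is $\asymp q_j$;
\item the ceiling of an up coordinate $x$ is $\asymp q_j\e^{-d(x)}\ge\e^{2p}q_{j+1}$;
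\item a hook with index $i'$ is $\asymp q_j$ if $x_*=y_{j-1,i'}$;
\item every other term is $\lesssim q_j\e^{-U}\le q_{j+1}$.
\end{itemize}
The diagonal entries are $\asymp1$, and the unused entries are $\lesssim q_{L+1}$.

Put $\rho_j=p^{c_0j}\e^{-p/2}$ with a large absolute constant $c_0$. We claim that for $k\le T$, the $k$th iterate differs from the $k$th state by at most $\rho_0$ in $\omega$, by $3\rho_0$ in a down $\xi$, by $6\rho_0$ in a down $y$, and by $\rho_j$ in an up coordinate of level $j$. This implies the theorem, because the diagonal of $P^k$ stays close to $1$.

Assume the claim for the current iterate, and let $x_*$ have level $j$. We show that in the next step:
\begin{enumerate}
\item[(i)] the coordinates that the move leaves fixed change by $O^*(\e^{-p})$;
\item[(ii)] the exponent of the floor of $x_*$ becomes $O^*(\e^{-p})$;
\item[(iii)] the coordinates that the move raises end within $O^*(\rho_j)$ of their heights.
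\end{enumerate}
The implied constants will not depend on $c_0$. As $T\le4p^L$, the changes in (i) add up to less than $\rho_0$ over the whole run. Hence (i)--(iii) prove the claim by induction.

\emph{The direction.} Let $g$ and $H$ be the gradient and Hessian of $\Phi$, and let $\nu=-H^{-1}g$. For a coordinate $x$ of level $j'$, put $\pi_x=q_{j'}$ if $x$ is down and $\pi_x=q_{j'}\e^{-d(x)}$ if $x$ is up. The list above gives
\[
 g_x\lesssim q_{j'},\qquad g_{x_*}\asymp q_j,\qquad H_{x_*x_*}\lesssim\pi_{x_*},\qquad
 \sum_x\pi_xv_x^2\lesssim v^\top Hv\ \text{ for all }v .
\]
For the last bound, use the diagonal entries to control $\omega$, then the floors or ceilings of the $\xi$, and then those of the $y$.

Let $E=q_j^2/\pi_{x_*}=q_j\e^{d(x_*)}$. The ranges of the depths and the identity $q_j\e^{2A_{j-1}}=q_{j-1}\e^{A_{j-1}}$ give $q_{j'}^2/\pi_x\le\e^{-2p}E$ for all $x\ne x_*$. Therefore
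\[
 E\lesssim\frac{g_{x_*}^2}{H_{x_*x_*}}\le\lambda^2\lesssim\sum_x\frac{g_x^2}{\pi_x}\lesssim E,
 \qquad \pi_x\nu_x^2\lesssim\lambda^2 .
\]
In particular, $q_{j'}\nu_x\lesssim\e^{-p}E$ for $x\ne x_*$. From $\lambda^2=-\sum_xg_x\nu_x$ we conclude that $\nu_{x_*}<0$ and $|\nu_{x_*}|\asymp E/q_j\ge\e^p$. The normalized velocities $\dot x:=\nu_x/|\nu_{x_*}|$ thus satisfy
\begin{equation}\label{eq:velocity}
 \dot x_*=-1,\qquad q_{j'}\dot x\lesssim\e^{-p}q_j\quad\text{for }x\ne x_*\text{ of level }j'.
\end{equation}
For $j'\le j$, this gives $\dot x\lesssim\e^{-p}$.

Now consider a pair $(\xi,y)$ of level $j'>j$. Both coordinates are down. Let $\ell=\ell_{j'}$, and let $\chi=1$ if the move raises this pair and $\chi=0$ otherwise. Divide the two corresponding rows of $H\nu=-g$ by $q_{j'}|\nu_{x_*}|$. They become
\[
 \dot\xi/\ell+(\dot\xi-\dot y)=0,\qquad(\dot y-\dot\xi)+\tfrac12\chi(\dot y-1)=0,
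\]
up to relative errors $O^*(\rho_j)$ in the coefficients and additive errors $O^*(\e^{-p}\max_x|\dot x|)$. The inverse of this $2\times2$ system has norm $O(1)$. It follows first that $\max_x|\dot x|\lesssim1$, and then that
\[
 (\dot\xi,\dot y)=O^*(\e^{-p})\ \text{ if }\chi=0,\qquad
 (\dot\xi,\dot y)=\frac{(\ell,\ell+1)}{\ell+3}+O^*(\rho_j)\ \text{ if }\chi=1 .
\]
In the second case we have $h(x_*)=(\ell+3)U$.

\emph{The line search.} Move with these velocities for a time $\tau$ with $|\tau-h(x_*)|\le\frac12$. The resulting point is within distance $1$ of the next state. There $g_x\lesssim q_{j'}$ still holds, and every entry that depends on $x_*$, except its floor, is $O^*(q_{j+1})$. By \eqref{eq:velocity},
\[
 \frac{\mathrm d\Phi}{\mathrm d\tau}=\mu\bigl(\e^{\sigma(\tau)}-1+O^*(\e^{-p})\bigr).
\]
Here $\mu$ is $q_j/\ell_j$ or $q_j$, and $\sigma(\tau)=\tau-h(x_*)+O^*(\rho_j)$ is the exponent of the floor of $x_*$. The derivative changes sign in our interval. By strict convexity, the minimizer on the line lies in that interval. It satisfies $\sigma=O^*(\e^{-p})$ and $\tau=h(x_*)+O^*(\rho_j)$. Together with the velocities, this gives (i)--(iii).
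\end{proof}

\subsection{Dependence on the problem dimension}

He \cite{He} proved an $\Omega(n)$ lower bound for methods with bounded logarithmic updates, on instances whose solution is at logarithmic distance $\Theta(n)$ from the start. In the next example that distance can be $O(\log n)$, and the obstruction is the Newton direction itself.

\begin{theorem}\label{thm:lower}
For every sufficiently large integer $p$ and every $M\ge3p$ there is an instance with $n=m=2p$ and $R=O(\log M)$ that has the following property. If $k\le p/(240\log M)$ and $t_0,\dots,t_{k-1}\ge0$ are any step lengths for which all entries of $P^1,\dots,P^k$ are at most $M$, then
\[
 P^k\one-a\ge\tfrac34(P^0\one-a)>0 .
\]
\end{theorem}

\begin{proof}
Let $\gamma=1/(3p)$ and $a=b=(\gamma,2\gamma,\dots,\gamma,2\gamma)$. Let $K$ have the diagonal blocks
\[
 \begin{pmatrix}\gamma i/p&1\\1&M^{-10}\end{pmatrix},\qquad i=1,\dots,p,
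\]
and all other entries equal to $M^{-40}$. By symmetry, each iterate has the form $P_{ww'}=u_wK_{ww'}u_{w'}$, and $\one+\delta=\varphi\oplus\varphi$ for some $\varphi$. Write the $i$th block of $P$ as $\bigl(\begin{smallmatrix}x_i&h_i\\h_i&y_i\end{smallmatrix}\bigr)$ and put $\xi_i=x_i/\gamma$.

We prove by induction on $l\le k$ that the first $l$ step lengths are at most $60(\log M)/p$, and that at $P^l$ there is an index $j$ with
\begin{equation}\label{eq:timers}
 \xi_j\le\tfrac3p,\qquad
 \tfrac1p\le\xi_i\le1\ \ (i\ge j),\qquad
 |\xi_{i+1}-\xi_i|\le\tfrac1p+lM^{-3}\ \ (j\le i<p).
\end{equation}
The step lengths then sum to at most $\frac14$, and \eqref{eq:marginal} gives the theorem. For $l=0$, take $j=1$.

Assume the statement for some $l<k$. By \eqref{eq:marginal}, all row sums of $P=P^l$ are at least $\frac34$. The diagonal entries show that $u_w^2\le M^{11}$, so the entries outside the blocks are at most $M^{-29}$. Since $x_iy_i=h_i^2M^{-10}\gamma i/p$, we have $h_i\ge\min\{x_i,y_i\}$. Hence $h_i\ge\frac14$ and $x_i,y_i\ge M^{-14}$.

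The Newton equations read $\sum_{w'}P_{ww'}(\varphi_w+\varphi_{w'})=a_w$. Testing them with $\varphi$ gives $2\sum_wP_{ww}\varphi_w^2\le\langle a,\varphi\rangle$, so $\|\varphi\|_2\le M^{14}$. Thus the two unknowns of a block satisfy
\[
 2x\varphi_1+h(\varphi_1+\varphi_2)=a_1',\qquad 2y\varphi_2+h(\varphi_1+\varphi_2)=a_2',
\]
where $(a_1',a_2')=(\gamma,2\gamma)+O(M^{-14})$. The solution is
\[
 2\varphi_1=\frac{2ya_1'-h(a_2'-a_1')}{h(x+y)+2xy},\qquad
 2\varphi_2=\frac{2xa_2'+h(a_2'-a_1')}{h(x+y)+2xy}.
\]
For blocks $i\ge j$ we have $x_i\ge M^{-2}$ and $y_i\le M^{-6}$. Consequently,
\[
 2\varphi_1=-\bigl(1+O(M^{-4})\bigr)/\xi_i,\qquad 2\varphi_2\ge\bigl(1-O(M^{-4})\bigr)/\xi_i .
\]
A step of length $t$ therefore multiplies $y_j\ge M^{-14}$ by at least $\e^{tp/4}$. The result is at most $M$, so $t\le60(\log M)/p$.

For $i\ge j$, the value $\xi_i$ does not increase, and its new value is $\xi_i\e^{-t-t/\xi_i}+O(M^{-4})$. The map $\xi\mapsto\xi\e^{-t-t/\xi}$ has derivative $\e^{-t}(1+t/\xi)\e^{-t/\xi}\in[0,1]$. So the gaps in \eqref{eq:timers} grow by at most $M^{-3}$ and remain below $2/p$. Each step lowers $\xi_p$ by at most $3t$, so $\xi_p\ge\frac14$ throughout. Now \eqref{eq:timers} holds at $P^{l+1}$ for the least index $j'\ge j$ such that $\xi_i\ge1/p$ for all $i\ge j'$.
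\end{proof}

Take $M=p^3$. Then Algorithm~\ref{alg} with $B=10^6(n+m)$ keeps its entries below $M$ and halves the constraint violation in $O(n\log^2n)$ steps. No rule that respects this bound on the entries can do so in $o(n/\log n)$ steps.

The cost of this example takes values in $[0,40\epsilon\log M]$, so it is $1$-Lipschitz in each variable on a grid of that spacing. Hence the factor $\epsilon^{-d}$ for Lipschitz costs is also necessary, up to logarithms.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:glm}}\label{sec:proof}

A step with little progress is cut short by small entries that grow quickly. Such entries join parts of the plan that were almost disconnected, and the overshoot leaves a mass of order $\zeta$ on them. A forest has room for fewer than $N$ such connections, and destroying one requires more progress than it cost to create it. The following potential makes this precise.

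\subsection{The forest potential}

Consider the complete bipartite graph whose vertices are the row classes $I$ and the column classes $J$. For an edge $e=(I,J)$, let $P_e$ be the total mass of $P$ on the block $I\times J$. Define
\[
 w_e(P,\zeta):=\min\{1,P_e/\zeta\},\qquad Z(w):=\sum_{F\text{ forest}}\ \prod_{e\in F}w_e .
\]
There are at most $N^N$ forests, including the empty one. Hence $0\le\log Z\le N\log N$.

\begin{lemma}\label{lem:key}
Let $P$ be a scaling with $P\one\ge a$ and $P^\top\one\ge b$. Let $B\ge10^6N$ and $0<\zeta\le\lambda^2/B$, and let $t$ be admissible. Put $q=t\lambda^2/\zeta$, $w=w(P,\zeta)$ and $w^+=w(P^+,\zeta)$. Then
\begin{equation}\label{eq:key}
 5\log Z(w^+)-5\log Z(w)\ge1-q/8 .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=t\delta=\varphi\oplus\psi$ and $\tau^2=\langle P,s^2\rangle=t^2\lambda^2$. From $\zeta\le\lambda^2/B$ we get
\begin{equation}\label{eq:theta}
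 t\le q/B,\qquad\theta:=\tau\sqrt{N/\zeta}\le q/1000 .
\end{equation}
Let $w^-=\min\{w,w^+\}$. We show that
\begin{equation}\label{eq:two}
 Z(w^-)\ge\e^{-\theta}Z(w),\qquad\text{and}\qquad Z(w^+)\ge1.24\,Z(w^-)\ \text{ if }q\le10 .
\end{equation}
Since $Z(w^+)\ge Z(w^-)$ always holds and $\log1.24>\frac15$, the left side of \eqref{eq:key} is then at least $1-q/200$ for $q\le10$, and at least $-q/200$ for $q>10$. Both bounds imply \eqref{eq:key}.

\emph{Random forests.} For weights $w'\le w$, draw a forest $F$ with probability $Z(w')^{-1}\prod_{e\in F}w'_e$. Deleting an edge from a forest leaves a forest, so $\Pr(e\in F)\le w'_e\le P_e/\zeta$. Also $\sum_e\Pr(e\in F)\le N$. The Cauchy--Schwarz inequality gives, for any real numbers $x_e$,
\begin{equation}\label{eq:forest}
 \mathbb E\sum_{e\in F}|x_e|\le\sqrt{N/\zeta}\,\Bigl(\sum_eP_ex_e^2\Bigr)^{1/2}.
\end{equation}

\emph{The loss.} Let $\mu_e$ be the $P$-weighted mean of $|s|$ on the block $e$. Jensen's inequality gives $\sum_eP_e\mu_e^2\le\tau^2$ and $P_e^+\ge\e^{-\mu_e}P_e$, and hence $w_e^-\ge\e^{-\mu_e}w_e$. By \eqref{eq:forest} with $w'=w$,
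\[
 \frac{Z(w^-)}{Z(w)}\ge\mathbb E\exp\Bigl(-\sum_{e\in F}\mu_e\Bigr)\ge\e^{-\theta}.
\]

\emph{Averaging over classes.} Let $r_i,c_j$ be the row and column sums of $P$, and $r_I,c_J$ their totals over classes. For $i,i'\in I$ and all $j,j'$, we have $P_{ij}P_{i'j'}\le\e^2P_{i'j}P_{ij'}$. Summing over $j'$ gives
\begin{equation}\label{eq:rows}
 P_{ij}/r_i\le\e^2P_{i'j}/r_{i'} .
\end{equation}
Together with its analogue for columns, this yields
\[
 P_e\,\frac{r_i}{r_I}\,\frac{c_j}{c_J}\le\e^4P_{ij}\qquad\text{for }e=(I,J),\ i\in I,\ j\in J .
\]
Let $\bar\varphi_I$ be the $r$-weighted mean of $\varphi$ on $I$, let $\bar\psi_J$ be the $c$-weighted mean of $\psi$ on $J$, and put $\bar s_e=\bar\varphi_I+\bar\psi_J$. Jensen's inequality gives
\begin{equation}\label{eq:coarse}
 \sum_eP_e\bar s_e^{\,2}\le\e^4\tau^2 .
\end{equation}
By the Newton equations and $r_i\ge a_i$, we have $\sum_jP_{ij}s_{ij}/r_i=t(a_i/r_i-1)\in[-t,0]$. Average the identity $\varphi_i-\varphi_{i'}=s_{ij}-s_{i'j}$ over $j$ with weights $P_{ij}/r_i$ and apply \eqref{eq:rows}. Then average over $i'\in I$ with weights $r_{i'}/r_I$. The result is
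\begin{equation}\label{eq:osc}
 |\varphi_i-\bar\varphi_I|\le t+\frac{\e^2}{r_I}\sum_{i'\in I}\sum_jP_{i'j}|s_{i'j}|
 \le t+\frac{\e^2\tau}{\sqrt{r_I}} .
\end{equation}
The same bound holds for columns.

\emph{The gain.} Suppose that $q\le10$. Then $t\le10^{-5}$ and $\theta\le\frac1{100}$, and \eqref{eq:rule} gives $D(t)\ge\zeta/2$. Let $\mathcal E$ be the set of blocks that contain an entry with $s_{ij}>1$. Draw $F$ with the weights $w^-$. We claim that every $e=(I,J)\in\mathcal E$ satisfies
\begin{equation}\label{eq:free}
 P_e\le\zeta/2,\qquad\Pr(F\text{ connects }I\text{ and }J)\le\tfrac12 .
\end{equation}

Suppose first that $r_I\le\zeta/2$ or $c_J\le\zeta/2$. Then $P_e\le\zeta/2$, and the class in question is isolated in $F$ with probability at least $\frac12$. Blocks of this kind have total mass at most $N\zeta/2$.

For the other blocks in $\mathcal E$, the right side of \eqref{eq:osc} and its analogue for columns are at most $\frac14$. Hence $\bar s_e\ge\frac12$. By \eqref{eq:coarse}, these blocks have total mass at most $4\e^4\tau^2\le\zeta/2$. If $F$ connects $I$ and $J$, then $\bar s_e$ is the alternating sum of $\bar s$ along the connecting path, so $\sum_{e'\in F}|\bar s_{e'}|\ge\frac12$. By \eqref{eq:forest}, \eqref{eq:coarse} and Markov's inequality, this has probability at most $2\e^2\theta\le\frac12$. This proves \eqref{eq:free}, and also $\sum_{e\in\mathcal E}P_e\le N\zeta$.

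Blocks outside $\mathcal E$ contribute at most $\tau^2$ to $D(t)$, because $\e^s-1-s\le s^2$ for $s\le1$. Hence
\[
 \sum_{e\in\mathcal E}(P_e^+-P_e)\ge D(t)-\tau^2-\sum_{e\in\mathcal E}P_e\mu_e
 \ge\frac\zeta2-\tau^2-\tau\sqrt{N\zeta}\ge0.48\,\zeta .
\]
For $e\in\mathcal E$ we have $w_e\le\frac12$, so $w_e^+-w_e^-\ge\min\{\frac12,(P_e^+-P_e)_+/\zeta\}$. It follows that $\sum_{e\in\mathcal E}(w_e^+-w_e^-)\ge0.48$.

Finally, $Z$ is a polynomial with nonnegative coefficients, and $\partial_eZ(w^-)/Z(w^-)$ is the probability that $F$ does not connect the ends of $e$. By \eqref{eq:free},
\[
 Z(w^+)\ge Z(w^-)+\sum_{e\in\mathcal E}(w_e^+-w_e^-)\,\partial_eZ(w^-)\ge1.24\,Z(w^-).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $S=5N\log N$ and $\Psi_k=5\log Z(w(P^k,\zeta_k))\in[0,S]$, and define
\[
 W_k:=\Phi(P^k)+2\zeta_k(S-\Psi_k)\ge\Phi(P^k).
\]
Let $q_k=t_k\lambda_k^2/\zeta_k$. Lowering $\zeta$ can only raise the weights. Since $\zeta_{k+1}\le\zeta_k$, Lemma~\ref{lem:key} gives $\Psi_{k+1}\ge\Psi_k+1-q_k/8$. With \eqref{eq:change} and \eqref{eq:rule}, we obtain
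\begin{equation}\label{eq:descent}
 W_{k+1}\le\Phi(P^k)-\tfrac14q_k\zeta_k+\zeta_k+2\zeta_k\bigl(S-\Psi_k-1+\tfrac18q_k\bigr)=W_k-\zeta_k .
\end{equation}
Moreover, $\Phi(K)\le nm+\|C\|_\infty/\epsilon$ and $2S/B\le\log(nm)$. Thus $\Phi(P^k)\le W_0\le nmR$ for all $k$.

It remains to compare $\zeta_k$ with $W_k$. Every scaling $P$, with row sums $r$ and column sums $c$, satisfies
\begin{equation}\label{eq:entries}
 \e^{-2\|C\|_\infty/\epsilon}\,\frac{r_ic_j}{\langle P,\one\rangle}\le P_{ij}\le2\Phi(P)+2 .
\end{equation}
The lower bound follows by summing $P_{ij}P_{i'j'}\ge\e^{-2\|C\|_\infty/\epsilon}P_{ij'}P_{i'j}$ over $i'$ and $j'$. The upper bound follows from $\e^z\le2(\e^z-1-z)+2$. Apply the lower bound to $P^*$ and the upper bound to $P=P^k$. For $z=\log(P/P^*)$ this gives
\[
 z\le\log(4nmR)+\frac{2\|C\|_\infty}{\epsilon}+\log\frac1{\min_{ij}a_ib_j}\le3R-1 .
\]
Using \eqref{eq:newton} and the scalar inequality $\e^{-z}-1+z\ge z^2/(2+z_+)$, we find
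\begin{equation}\label{eq:gap}
\begin{aligned}
 \Phi(P)&=-\langle P\odot\delta,z\rangle-\langle P,\e^{-z}-\one+z\rangle\\
 &\le\sum_{ij}P_{ij}\Bigl(|\delta_{ij}z_{ij}|-\frac{z_{ij}^2}{4R}\Bigr)\le R\lambda^2 .
\end{aligned}
\end{equation}

If $\Lambda_k=nm$, then $W_k\le W_0\le R\Lambda_k$. Otherwise $\Lambda_k=\Lambda_j=\lambda_j^2$ for some $j\le k$, and \eqref{eq:gap} gives
\[
 W_k\le W_j\le(R+2S/B)\Lambda_k\le2R\Lambda_k .
\]
In both cases $\zeta_k\ge W_k/(2BR)$. By \eqref{eq:descent}, $W_{k+1}\le(1-\frac1{2BR})W_k$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:glm}}

Each $\ell_i''$ is either positive everywhere or identically zero, and we omit indices of the second kind from the sums below. Since the sublevel set is bounded, the Hessian of $f$ is positive definite. With $h_i=\ell_i''(\langle u_i,x\rangle)$, we now define
\[
 w_i:=\min\{1,h_i/\zeta\},\qquad A(w):=\mathrm{Id}+\Delta^2\sum_iw_iu_iu_i^\top,\qquad Z(w):=\det A(w).
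\]
Then $0\le5\log Z\le S:=5d\log(1+m\Delta^2)$, and $2S+1\le B$.

We first prove \eqref{eq:key} for an admissible step $v=tp$ with $\|v\|_2\le\Delta$. Put $s_i=\langle u_i,v\rangle$, $\tau^2=\sum_ih_is_i^2=t^2\lambda^2$ and $\theta=\tau\Delta\sqrt{d/\zeta}$. As in \eqref{eq:theta}, we have $t\le q/B$ and $\theta\le q/1000$. It suffices to verify \eqref{eq:two}.

By the Cauchy--Binet formula, $Z$ is a polynomial with nonnegative coefficients. So $\log Z$ is convex in $\log w$. Its partial derivatives $\pi_i=\Delta^2w_iu_i^\top A(w)^{-1}u_i$ satisfy $\pi_i\le\Delta^2h_i/\zeta$ and $\sum_i\pi_i\le d$. The bound $|\ell_i'''|\le\ell_i''$ gives $w_i^-\ge\e^{-|s_i|}w_i$. Therefore
\[
 \log Z(w^-)-\log Z(w)\ge-\sum_i\pi_i|s_i|\ge-\theta .
\]

If $q\le10$, then $\zeta/2\le D(t)\le9\zeta\le\bar\Lambda$, so \eqref{eq:loss} applies to every term of $D(t)$. Terms with $|s_i|\le1$ are at most $h_is_i^2$. Hence
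\[
 \frac\zeta2\le4\tau^2+2\sum_{|s_i|>1}(h_i^+-h_i)_+s_i^2 ,
\]
where $h^+$ denotes the curvatures at $x+v$. If $|s_i|>1$, then $h_i\le\tau^2\le10^{-4}\zeta$, and so $(w_i^+-w_i^-)s_i^2\ge\min\{\frac12,(h_i^+-h_i)_+s_i^2/\zeta\}$. Thus $\sum_i(w_i^+-w_i^-)s_i^2\ge0.249$. Since $A(w^+)-A(w^-)$ is positive semidefinite,
\[
 \frac{Z(w^+)}{Z(w^-)}\ge1+\frac{v^\top[A(w^+)-A(w^-)]v}{v^\top A(w^-)v}
 \ge1+\frac{0.249\,\Delta^2}{\Delta^2(1+\tau^2/\zeta)}\ge1.24 .
\]

Now define $W_k$ as before, with $f-\min f$ in place of $\Phi$. If \eqref{eq:descent} holds for the first $k$ steps, then $f(x^k)\le f(x^0)+2S\zeta_0$ and
\[
 f(x^{k+1})\le f(x^0)+(2S+1)\zeta_0\le f(x^0)+\bar\Lambda .
\]
Both points lie in the sublevel set, so $\|x^{k+1}-x^k\|_2\le\Delta$ and \eqref{eq:descent} holds for the next step too. By induction it holds for all steps.

Let $x$ be an iterate, let $x^*$ be the minimizer, and put $z_i=\langle u_i,x^*-x\rangle$. Integrating $|\ell_i'''|\le\ell_i''$ as in \cite{Bach} gives
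\[
 f(x)-f(x^*)\le\sum_ih_i\bigl(\langle u_i,p\rangle z_i-(\e^{-|z_i|}-1+|z_i|)\bigr)
 \le\frac{2+\Delta}4\lambda^2\le\rho\lambda^2 .
\]
Also $W_0\le2\rho\bar\Lambda$. The last paragraph of the previous proof now applies with $\rho$ in place of $R$ and $\bar\Lambda$ in place of $nm$. \qed

\section{Conclusion}\label{sec:conclusion}

A choice of step lengths suffices to give the Sinkhorn--Newton method a polynomial global rate, which is mesh-independent up to logarithms for Lipschitz costs. The rule works by leaving a small amount of excess mass on the entries that cut a step short. Exact line search does not achieve such a rate, and the nearly linear dependence on the dimension cannot be avoided while the iterates stay polynomially bounded.

Our results do not cover the undamped iteration used in the experiments of \cite{BCLW}. We also do not know whether the product $NR$ is sharp when both factors are large, or whether some monotone rule other than exact line search is polynomial.

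\end{document}
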